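\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\K}{\mathcal K}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cG}{\mathcal G}
\newcommand{\cT}{\mathcal T}
\newcommand{\intk}{\operatorname{int}\mathcal K}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\Dd}{\mathrm D}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\tp}{^{\mathsf T}}
\newcommand{\Normal}{\mathsf N}
\newcommand{\Ot}{\widetilde O}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\newcommand{\dtv}{d_{\mathsf{TV}}}
\newcommand{\F}{\mathrm F}
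\newcommand{\op}{\mathrm{op}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\inner}[1]{\langle#1\rangle}

\title{On the mixed-trace condition for Dikin walks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen and Kook proved that the Dikin walk mixes in $\Ot(d\bar\nu)$ steps from a warm start if its local metric is strongly self-concordant, is $\bar\nu$-symmetric, and has mixed trace $O(\sqrt d)$. We keep the first two conditions and ask whether the third can be removed.

On general convex bodies it cannot. For $1\le\gamma\le2\sqrt d$ and $\bar\nu\ge48d$, we construct a metric with mixed trace at most $\gamma\sqrt d$ whose walk needs $\Omega(\gamma^2d\bar\nu)$ steps at every proposal radius. This is tight up to logarithms, and it disproves the general mixing theorem of Laddha, Lee, and Vempala. For weighted metrics on polytopes, the condition can be removed: a metric within a spectral factor $\tau$ of a weighted one mixes in $\Ot(\tau d\bar\nu)$ steps at a suitable radius. An example on the cube shows that the factor $\tau$ is needed in a polynomial range of $\tau$. When $\bar\nu$ is a large constant times $d$, the worst-case mixing time at the best radius is therefore $\widetilde\Theta(d^3)$ on convex bodies, between $\Omega(d^{7/3})$ and $\Ot(d^{5/2})$ on polytopes with polynomially many facets, and $\Ot(d^2)$ for weighted metrics.
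\end{abstract}

\section{Introduction}

Random walks have been the main tool for sampling from a convex body $\K\subset\R^d$ since the work of Dyer, Frieze, and Kannan~\cite{DFK91}. When $\K$ is given explicitly, a walk can adapt its steps to the nearby boundary. The Dikin walk of Kannan and Narayanan~\cite{KN12} does this through a \emph{local metric} $g(x)$: it proposes a step with covariance proportional to $g(x)^{-1}$ and applies a Metropolis filter. On a polytope with $m$ inequalities, the Hessian of the logarithmic barrier gives $\Ot(md)$ mixing from a warm start. Chen, Dwivedi, Wainwright, and Yu~\cite{CDWY18} reduced the dependence on $m$ by reweighting the inequalities, following ideas from linear programming~\cite{LS19}. The resulting \emph{weighted metrics} need not be Hessians, so a useful theory has to cover general matrix fields.

Laddha, Lee, and Vempala~\cite{LLV20} proposed such a theory, built on \emph{strong self-concordance} (SSC) and \emph{$\bar\nu$-symmetry}. Their Theorem~1.3 asserts a mixing rate of $O(d\bar\nu)$ for every metric that has these two properties and a convex log-determinant. Its proof does not control the reverse proposal. Kook~\cite{Kook26} describes this gap and reports that a direct repair gives $d^3$ in place of $d^2$. The frameworks of~\cite{KV24,JC25} avoid the gap by also assuming average self-concordance, which was later verified for the Lee--Sidford metric up to logarithmic scaling~\cite{CK26,Lu26}. Samplers of other types can use fewer iterations; see~\cite{GSTY26} for one with $\Ot(m)$.

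Chen and Kook~\cite{CK26} came closest to the original claim. They prove $\Ot(d\bar\nu)$ mixing from SSC, $\bar\nu$-symmetry, and one further condition: a contraction of $\Dd g$, the \emph{mixed trace}, must have norm at most $\gamma\sqrt d$ for a constant $\gamma$. SSC implies this for Hessian metrics. For weighted metrics they derive it from an extra bound on the derivatives of the weights. In general SSC gives only $\gamma\le2\sqrt d$, and their proof then loses a factor $\gamma^2$. This leaves open whether the loss is real, and whether the theorem of~\cite{LLV20} is true.

We answer both questions. Theorem~\ref{thm:cylinder} shows that the factor $\gamma^2$ is necessary throughout its range. With $\bar\nu=O(d)$, the example satisfies every hypothesis of~\cite{LLV20}, yet the walk needs $e^{\Omega(d)}$ steps at their radius and $\Omega(d^3)$ steps at any radius. Theorem~\ref{thm:cube} shows that SSC and $O(d)$-symmetry do not give $\Ot(d^2)$ mixing even on the cube. Both polynomial lower bounds hold for every reversible chain that moves along a line with direction drawn from $\Normal(0,g(x)^{-1})$.

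Theorem~\ref{thm:upper} explains why the obstruction has not appeared in applications. If $g(x)$ is a nonnegative combination of $m$ fixed rank-one matrices, then SSC and symmetry already suffice, at a cost polylogarithmic in $m$. Thus the mixed-trace hypothesis can be deleted from \cite[Theorem~1]{CK26} for all weighted metrics. Table~\ref{tab:summary} collects the bounds.

\begin{table}[t]
\centering\small
\caption{Worst-case warm-start mixing time, at the best radius, over SSC and $\bar\nu$-symmetric metrics. Here $144d\le\bar\nu\le d^2$, $1\le\gamma\le2\sqrt d$, and $C\log d\le\tau\le(\bar\nu^2/d)^{1/3}$. Upper bounds omit logarithmic factors.}
\label{tab:summary}
\medskip
\begin{tabular}{@{}llll@{}}
\toprule
Body & Further assumption & Lower bound & Upper bound\\
\midrule
Convex body & mixed trace $\le\gamma\sqrt d$ & $\gamma^2d\bar\nu$ (Theorem~\ref{thm:cylinder}) & $\gamma^2d\bar\nu$ \cite{CK26}\\
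Convex body & none & $d^2\bar\nu$ (Theorem~\ref{thm:cylinder}) & $d^2\bar\nu$ \cite{CK26}\\
Polytope & distortion $\le\tau$ & $\tau d\bar\nu$ (Theorem~\ref{thm:cube}) & $\tau d\bar\nu$ (Theorem~\ref{thm:upper})\\
Polytope & none & $d^{2/3}\bar\nu^{5/3}$ (Theorem~\ref{thm:cube}) & $d^{1/2}\bar\nu^2$ (Theorem~\ref{thm:upper})\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}

\subsection{Basic setup and notation}

The letters $c,C$ denote positive universal constants, and $a\lesssim b$ means $a\le Cb$. The notation $\Ot$ hides polylogarithmic factors in all parameters, including the number $m$ of inequalities. We write $|u|$ for the Euclidean norm and $\norm u_N^2=u\tp Nu$.

Let $\K\subset\R^d$ be compact and convex with nonempty interior. The targets are $\pi_\theta(\mathrm dx)\propto e^{-\inner{\theta,x}}\mathbb I_\K(x)\dd x$, and $\pi=\pi_0$ is the uniform law. A law $\nu_0$ is \emph{$M$-warm} if $\nu_0\le M\pi_\theta$. For a kernel $\cT$, let $\tmix(\varepsilon;\nu_0,\cT)$ be the least $N$ with $\dtv(\nu_0\cT^N,\pi_\theta)\le\varepsilon$. The lazy kernel is $\widetilde\cT=(I+\cT)/2$.

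\subsection{Local metrics and Dikin walks}

A local metric is a $C^1$ map $g$ from $\intk$ to the positive definite $d\times d$ matrices. Its ellipsoids are $\mathsf D_g(x,r)=\{y:\norm{y-x}_{g(x)}\le r\}$. The \emph{Dikin walk} with radius $r$ sets $\eta=r/\sqrt d$, proposes a point from $\mathcal P_x=\Normal(x,\eta^2g(x)^{-1})$, and applies the Metropolis--Hastings filter for $\pi_\theta$. The \emph{ellipsoid Dikin walk} proposes uniformly from $\mathsf D_g(x,r)$ instead. Our lower bounds apply to a larger class.

\begin{definition}[Line walk]
A \emph{$g$-line walk} is a $\pi$-reversible Markov chain on $\intk$ whose step from $x$ has the form $x+tH$. Here $H\sim\Normal(0,g(x)^{-1})$, and the real number $t$ may depend on $x$, on $H$, and on further randomness.
\end{definition}

A rejection corresponds to $t=0$. Both Dikin walks for $\pi$ are line walks. So are their lazy versions, and their Metropolized versions with a random or position-dependent radius.

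\subsection{Regularity conditions}

Following~\cite{CK26}, define the normalized derivative and its mixed trace by
\[
\cJ_x[\cdot,\cdot,w]=g^{-1/2}\,\Dd g(x)[g^{-1/2}w]\,g^{-1/2},
\qquad
\Tr_{23}\cJ_x=\sum_{j=1}^d\cJ_x[\cdot,e_j,e_j],
\qquad g=g(x).
\]

\begin{definition}[\cite{LLV20,CK26}]
Each of the following is required at every $x\in\intk$. The metric $g$
\begin{enumerate}[label=(\roman*),nosep]
\item is \emph{SSC} if $\norm{\cJ_x[\cdot,\cdot,w]}_\F\le2|w|$ for all $w$;
\item is \emph{$\bar\nu$-symmetric} if $\mathsf D_g(x,1)\subseteq\K\cap(2x-\K)\subseteq\mathsf D_g(x,\sqrt{\bar\nu})$;
\item has \emph{$\gamma$-bounded mixed trace} if $|\Tr_{23}\cJ_x|\le\gamma\sqrt d$.
\end{enumerate}
\end{definition}

By the triangle inequality, (i) implies (iii) with $\gamma=2\sqrt d$.

\begin{fact}[{\cite[Lemma~1.1]{LLV20}}]\label{fact:compare}
If $g$ is SSC, $x,y\in\intk$, and $\delta=\norm{y-x}_{g(x)}<1$, then $(1-\delta)^2g(x)\preceq g(y)\preceq(1-\delta)^{-2}g(x)$.
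\end{fact}

On a polytope $\{x:\inner{a_i,x}\ge b_i,\ i\in[m]\}$, a \emph{weighted metric} has the form $g(x)=\sum_iw_i(x)a_ia_i\tp$ with $w_i(x)\ge0$. We have absorbed the slacks into the weights. The next parameter measures the distance from this form.

\begin{definition}[Distortion]
Fix nonzero vectors $a_1,\dots,a_m$. The metric $g$ has \emph{distortion at most $\tau$} with respect to them if for every $x\in\intk$ there are $w_1,\dots,w_m\ge0$ with
\[
g(x)\preceq\sum_{i=1}^mw_ia_ia_i\tp\preceq\tau g(x).
\]
\end{definition}

No regularity of the weights in $x$ is assumed. Necessarily $m\ge d$.

\section{Main results}

\subsection{Lower bounds}

Both examples have the form $\K=[-1,1]\times\K'$, with first coordinate $x_0$. The initial law is $\nu_+=\pi(\,\cdot\mid x_0>0)$, which is $2$-warm.

\begin{theorem}[The factor $\gamma^2$ is necessary]\label{thm:cylinder}
Let $d\ge7$, $1\le\gamma\le2\sqrt d$, and $\bar\nu\ge48d$. Let $\K=[-1,1]\times B$, where $B$ is the unit ball of $\R^{d-1}$. There is a smooth metric $g$ on $\intk$ that is SSC, is $\bar\nu$-symmetric, and has $\gamma$-bounded mixed trace, such that:
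\begin{enumerate}[label=(\alph*),nosep]
\item every $g$-line walk $\cT$ has $\tmix(1/8;\nu_+,\cT)\gtrsim\gamma^2d\bar\nu$;
\item both Dikin walks for $\pi$ with radius $r\le1$, lazy or not, have $\tmix(1/8;\nu_+,\cT)\gtrsim e^{c\gamma^2r^2}$;
\item if $\bar\nu\le48d^2$, then $\log\det g$ is convex.
\end{enumerate}
\end{theorem}

The proof of \cite[Theorem~1]{CK26} uses a radius proportional to $1/(2+\gamma)$ and gives the matching bound $\Ot(\gamma^2d\bar\nu)$. For the uniform target this also follows from Proposition~\ref{prop:mixing} below.

\begin{corollary}\label{cor:LLV}
For all large $d$, there is an SSC, $48d$-symmetric metric with convex log-determinant for which the ellipsoid Dikin walk of radius $1/512$ needs $e^{\Omega(d)}$ steps from a $2$-warm start. If the filter omits the test $x\in\mathsf D_g(x',r)$ for a proposal $x'$, as printed in \cite[Algorithm~1]{LLV20}, then the chain does not converge to $\pi$. Hence \cite[Theorem~1.3]{LLV20} is false under either reading.
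\end{corollary}

This concerns their general theorem. It does not affect their estimates for the Lee--Sidford metric. The example uses the curvature of the ball, and our second construction does without it.

\begin{theorem}[A lower bound on the cube]\label{thm:cube}
There is a universal $C_0$ such that the following holds. Let $144d\le\bar\nu\le d^2$ and $C_0\log d\le\tau\le(\bar\nu^2/d)^{1/3}$. On $(-1,1)^d$ there is a smooth, SSC, $\bar\nu$-symmetric metric $g$, with distortion at most $\tau$ with respect to the facet normals, such that every $g$-line walk satisfies
\[
\tmix(1/8;\nu_+,\cT)\gtrsim\tau d\bar\nu .
\]
In particular, for large $d$, the choice $\bar\nu=144d$ and $\tau=d^{1/3}$ gives $\Omega(d^{7/3})$.
\end{theorem}

\subsection{Mixing without the mixed-trace condition}

\begin{theorem}[Upper bounds from SSC and symmetry]\label{thm:upper}
Let $g$ be SSC and $\bar\nu$-symmetric on a convex body $\K$. Let $\theta\in\R^d$ and $\varepsilon\in(0,1/2)$, and let $\nu_0$ be $M$-warm for $\pi_\theta$. For a suitable radius, the lazy Dikin walk satisfies the following.
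\begin{enumerate}[label=(\alph*)]
\item If $g$ has distortion at most $\tau$ with respect to $m$ vectors, then
\[
\tmix(\varepsilon;\nu_0,\widetilde\cT)\lesssim\tau d\bar\nu\,\log^6\frac{2m\tau\bar\nu M}{\varepsilon}.
\]
\item If $\K$ is a polytope with $m$ inequalities, then
\[
\tmix(\varepsilon;\nu_0,\widetilde\cT)\lesssim\sqrt d\,(d+\bar\nu)\,\bar\nu\,\log^6\frac{2m\bar\nu M}{\varepsilon}.
\]
\end{enumerate}
\end{theorem}

Taking $\tau=1$ in (a) gives the following.

\begin{corollary}[Weighted metrics]
For every SSC and $\bar\nu$-symmetric weighted metric on a polytope, and every exponential target, the lazy Dikin walk with a suitable radius mixes in $\Ot(d\bar\nu)$ steps from a warm start.
\end{corollary}

The corresponding result \cite[Corollary~1]{CK26} needs differentiable weights and an operator-norm bound on their logarithmic derivatives. Here only the metric itself has to be regular.

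\paragraph{What remains open.}
Theorem~\ref{thm:cube} matches Theorem~\ref{thm:upper}(a) in the stated range of $\tau$, but it does not match Theorem~\ref{thm:upper}(b). For arbitrary SSC, $O(d)$-symmetric metrics on polytopes with polynomially many facets, we only locate the exponent in $[7/3,5/2]$. Our lower bounds concern specially chosen metrics. They limit what the hypotheses can imply, and they are not lower bounds for the Lee--Sidford metric.

\section{Proofs of Theorems~\ref{thm:cylinder} and~\ref{thm:cube} via reversibility}

In a reversible chain, the direction of an accepted step must look typical from both endpoints. We make the ellipsoid thin along a covector field $\omega(x)$, so that a typical direction at $x$ is nearly orthogonal to $\omega(x)$. We also make $\inner{\omega(x+\Delta)-\omega(x),\Delta}$ positive and quadratic in the step $\Delta$. A long step then cannot be nearly orthogonal to $\omega$ at both ends.

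Short steps are converted into slow mixing by stiffening the coordinate $x_0$. This last device is the repeated-facet example mentioned in~\cite{LLV20}.

Throughout this section, $X\sim\pi$, $X'$ is the next state of a $g$-line walk $\cT$, and $\Delta=X'-X$. Given $X$, the vector $H$ has law $\Normal(0,g(X)^{-1})$.

\begin{lemma}[Both endpoints]\label{lem:ends}
Let $\varphi\ge0$ be measurable, with $\varphi(x,0)=0$ and $\varphi(x,th)=\varphi(x,h)$ for all $t\neq0$. Then $\E\varphi(X',\Delta)=\E\varphi(X,\Delta)\le\E\varphi(X,H)$.
\end{lemma}

\begin{proof}
The pair $(X,X')$ is exchangeable and $\varphi$ is even in $h$, which gives the equality. The inequality holds because $\Delta=tH$.
\end{proof}

\begin{lemma}[Slow coordinate]\label{lem:slow}
If $\K=[-1,1]\times\K'$, then $\tmix(1/8;\nu_+,\cT)\ge1/(32\,\E\Delta_0^2)$.
\end{lemma}

\begin{proof}
Let $f(x)=x_0$. In stationarity, the mean squared change of $f$ over $N$ steps is $2\inner{f,(I-\cT^N)f}_\pi$. Since $1-\lambda^N\le N(1-\lambda)$ on $[-1,1]$, the spectral theorem bounds this by $N\,\E\Delta_0^2$. From the $2$-warm start $\nu_+$, the mean of $f$ at time $N$ is therefore at least $\frac12-(2N\,\E\Delta_0^2)^{1/2}$. If the distance to $\pi$ is at most $1/8$, this mean is at most $1/4$.
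\end{proof}

\subsection{Proof of Theorem~\ref{thm:cylinder}}

Write $x=(x_0,y)$ and $s=1-|y|^2$. Set
\[
\beta=\frac{\bar\nu}3,\qquad\kappa=\frac{\gamma}{4\sqrt d},\qquad\alpha=\frac{\sqrt\beta}{\kappa}.
\]
Then $\beta\ge16d$, $\kappa\le1/2$, and $2\sqrt\beta\le\alpha\le\beta$. The metric is
\[
g(x)=\frac{\beta}{(1-x_0^2)^2}\oplus g_B(y),\qquad g_B(y)=\frac\alpha s\,I+\frac\beta{s^2}\,yy\tp .
\]
Thus $g_B$ consists of the two terms of $\nabla^2(-\log s)$, with new coefficients.

\paragraph{SSC and mixed trace.}
Let $p=(\sqrt\beta/s)\,g_B^{-1/2}y$ and $Q=(\alpha/s)\,g_B^{-1}$. Then $Q+pp\tp=I$, and $p$ is parallel to $y$. Differentiation gives
\[
\Dd g_B[h]=\frac{2\inner{y,h}}s\Bigl(\frac\alpha sI+\frac{2\beta}{s^2}yy\tp\Bigr)+\frac\beta{s^2}(hy\tp+yh\tp).
\]
Hence the normalized derivative of $g_B$ and its mixed trace are
\begin{align*}
\cJ[\cdot,\cdot,w]&=\frac{2\inner{p,w}}{\sqrt\beta}(I+pp\tp)+\kappa\,(Qwp\tp+pw\tp Q),\\
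\Tr_{23}\cJ&=\frac2{\sqrt\beta}(I+pp\tp)p+\kappa\,\bigl(Qp+(\Tr Q)\,p\bigr).
\end{align*}
The first has Frobenius norm at most $(2\sqrt{(d+2)/\beta}+2\kappa)|w|\le2|w|$. The second has norm at most $4/\sqrt\beta+\kappa d$. The normalized derivative of the one-dimensional block is $4x_0/\sqrt\beta$. So $g$ is SSC, and its mixed trace has norm at most $8/\sqrt\beta+\kappa d\le\gamma\sqrt d$.

\paragraph{Symmetry.}
For $h=(h_0,h_y)$, both points $x\pm h$ lie in $\K$ exactly when
\[
|h_0|\le1-|x_0|\qquad\text{and}\qquad|h_y|^2+2|\inner{y,h_y}|\le s .
\]
These inequalities imply $\norm h_{g(x)}^2\le\beta+\alpha+\beta/4\le\bar\nu$. Conversely, they follow from $\norm h_{g(x)}\le1$ because $1/\alpha+2/\sqrt\beta\le1$.

\paragraph{Part (c).}
We have $\det g_B=\alpha^{d-1}s^{-d}(1+\lambda|y|^2)$ with $\lambda=\beta/\alpha-1\in[0,\sqrt\beta/2]$. The Hessian of $-d\log s$ is at least $2dI$. The Hessian of $\log(1+\lambda|y|^2)$ is at least $-4\lambda^2|y|^2(1+\lambda|y|^2)^{-2}I\succeq-\lambda I$. If $\bar\nu\le48d^2$, then $\lambda\le2d$, so $\log\det g_B$ is convex. The term $-2\log(1-x_0^2)$ is convex as well.

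\paragraph{Part (a).}
For $h_y\ne0$, define
\[
\varrho(x,h)=\sqrt{\alpha/s}\,|h_y|,\qquad
\chi(x,h)=\frac{\sqrt\beta\,|\inner{y,h_y}|}{s\,\varrho(x,h)},\qquad
\psi(x,h)=\frac{\sqrt\beta\,|h_0|}{\varrho(x,h)},
\]
and set all three to zero otherwise. Almost surely, $\Delta_y=0$ only when $\Delta=0$. Write $H=g^{-1/2}\xi$. Split the standard Gaussian $\xi$ into its first coordinate $\xi_0$, its component $\xi_1$ along $y$, and the rest $\xi_\perp\in\R^{d-2}$. Since $Q=I-pp\tp$,
\begin{equation}\label{eq:ratios}
\varrho(x,H)\ge|\xi_\perp|,\qquad\chi(x,H)\le\frac{|\xi_1|}{|\xi_\perp|},\qquad\psi(x,H)\le\frac{|\xi_0|}{|\xi_\perp|}.
\end{equation}
The two ratios have fourth moment $3/((d-4)(d-6))\lesssim d^{-2}$.

Let $\varrho,\chi,\psi$ be the values at $(X,\Delta)$, and let primes denote values at $(X',\Delta)$. The geometric input is
\[
|\Delta_y|^2=\inner{y',\Delta_y}-\inner{y,\Delta_y}\le\sqrt{\alpha/\beta}\,\bigl(\sqrt{s'}\,\chi'+\sqrt s\,\chi\bigr)\,|\Delta_y| .
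\]
Bounding $s$ and $s'$ by their maximum gives
\begin{equation}\label{eq:short}
\kappa\min\{\varrho,\varrho'\}\le\chi+\chi' .
\end{equation}
Since $\sqrt\beta\,|\Delta_0|=\psi\varrho=\psi'\varrho'$, it follows that $\kappa\sqrt\beta\,|\Delta_0|\le(\psi+\psi')(\chi+\chi')$. Lemma~\ref{lem:ends} applies to $\chi^4$ and $\psi^4$. By Cauchy--Schwarz,
\[
\E\Delta_0^2\lesssim\frac1{\kappa^2\beta d^2}=\frac{48}{\gamma^2d\bar\nu}.
\]
Lemma~\ref{lem:slow} now gives (a).

\paragraph{Part (b).}
For either proposal, the proposed step has $\varrho\ge r/2$ except with probability $Ce^{-cd}$. By exchangeability, $\Prob(\Delta\ne0,\ \min\{\varrho,\varrho'\}<r/2)\lesssim e^{-cd}$. By~\eqref{eq:short}, every other move has $\max\{\chi,\chi'\}\ge\kappa r/4$. Lemma~\ref{lem:ends} and~\eqref{eq:ratios} bound the probability of this by
\[
2\,\Prob\bigl(|\xi_\perp|\le\sqrt d/2\bigr)+2\,\Prob\bigl(|\xi_1|\ge\gamma r/32\bigr).
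\]
As $\gamma^2r^2\le4d$, we obtain $\E\Delta_0^2\le4\,\Prob(\Delta\neq0)\lesssim e^{-c\gamma^2r^2}$. Lemma~\ref{lem:slow} completes the proof.\qed

\begin{proof}[Proof of Corollary~\ref{cor:LLV}]
Take $\gamma=2\sqrt d$, $\bar\nu=48d$, and $r=1/512$, so that $\kappa=1/2$. The first claim follows from (b) and (c).

Without the reverse test, a proposal $x+h$ is accepted with probability $\min\{1,(\det g(x+h)/\det g(x))^{1/2}\}$. By (c), at least one of $x\pm h$ would be accepted with probability one. With $w=g_B^{1/2}h_y$, an accepted step multiplies $s$ by $1-\beta^{-1/2}(2\inner{p,w}+\kappa\,w\tp Qw)$. Moreover, $\E\,w\tp Qw\ge r^2\frac{d-2}{d+2}$ and $\E|\inner{p,w}|\le r/\sqrt d$. The proposal is symmetric in $h$, so from every state the expected multiplier is at most
\[
1-\frac1{\sqrt\beta}\Bigl(\frac{r^2}4\cdot\frac{d-2}{d+2}-\frac{2r}{\sqrt d}\Bigr).
\]
This is less than one for large $d$. Hence $\E s\to0$ along the chain, which rules out convergence to $\pi$.
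\end{proof}

\subsection{Proof of Theorem~\ref{thm:cube}}

On the cube, a thin covector $\omega$ can add as much as $\norm\omega_1^2$ to $\bar\nu$. We therefore want $\omega$ to be small while its derivative has large rank. We let $\omega$ live on $k$ coordinates $y$ and oscillate rapidly as a function of other coordinates $z$. A further term in the metric correlates the step in $y$ with the change in $\omega$. Rapid trigonometric perturbations were used earlier in lower bounds for Metropolized Langevin algorithms~\cite{CLA21,LST21}.

The hypotheses imply $d\ge\tau\ge C_0$, so we may assume that $d$ is large. Set
\[
k=\Bigl\lfloor\frac{\sqrt{\tau d}}{12}\Bigr\rfloor,\qquad n=\Bigl\lfloor\frac d{2k}\Bigr\rfloor,\qquad\sigma=n^{-1/2},\qquad b=k\sigma^2,\qquad\beta=\frac{\bar\nu}{48}.
\]
Then $\sqrt d\le k\le d/12$, $n\ge6$, $b\le4k^2/d$, and $k^3\le\bar\nu d/12^3$. Name the coordinates $x_0$, $y=(y_1,\dots,y_k)$, and $z_j=(z_{j1},\dots,z_{jn})$ for $j\in[k]$. At least $d/3$ coordinates remain, and we call them idle. Define
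\[
w_j(x)=\sigma^2\sum_{i=1}^n\sin(z_{ji}/\sigma),\qquad j\in[k].
\]
These functions depend on disjoint blocks and satisfy $|\nabla w_j|\le1$ and $\norm{\nabla^2w_j}_\op\le1$. Let $F:\R^k\to\R^k$ be a smooth $1$-Lipschitz radial map with $|F|\le3\sqrt b$ that is the identity on the ball of radius $2\sqrt b$. Put $\omega=F\circ w$ and $g=16\bar g$, where
\begin{equation}\label{eq:cube}
\norm h_{\bar g(x)}^2=\underbrace{\frac{\beta h_0^2}{(1-x_0^2)^2}+\sum_{l\ne0}\frac{h_l^2}{(1-x_l^2)^2}}_{\norm h_{D(x)}^2}
+\underbrace{\bigl|h_y-\Dd w(x)[h]\bigr|^2+\inner{\omega(x),h_y}^2}_{|V(x)h|^2}.
\end{equation}

\paragraph{Regularity.}
We have $I\preceq D\preceq\bar g\preceq(3+9b)D$ and $3+9b\le3+\tau/4\le\tau$. As $D$ is diagonal, the distortion is at most $\tau$.

Next, $\norm{D^{-1/2}\,\Dd D[h]\,D^{-1/2}}_\F\le4\norm h_D$. Also $\norm{V\bar g^{-1/2}}_\op\le1$ and
\[
\norm{\Dd V[h]}_\F^2=\sum_j|\nabla^2w_j\,h|^2+|\Dd\omega[h]|^2\le2|h|^2 .
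\]
Therefore $\norm{g^{-1/2}\,\Dd g[h]\,g^{-1/2}}_\F\le(4+2\sqrt2)\norm h_{\bar g}\le2\norm h_g$, and $g$ is SSC.

If $\norm h_g\le1$, then $|h_l|\le1-|x_l|$ for all $l$. Conversely, these inequalities give $\norm h_g^2\le16(\beta+3d+9bk)\le\bar\nu$. So $g$ is $\bar\nu$-symmetric.

\paragraph{Typical directions.}
For $h\ne0$, put $\hat h=\sqrt d\,h/|h|$ and
\[
\chi(x,h)=|\inner{\omega(x),\hat h_y}|,\qquad\psi(x,h)=\sqrt\beta\,|\hat h_0| .
\]
Given constants $c_1$ and $C_1$, call $(x,h)$ \emph{typical} if
\begin{align}
|w(x)|&\le2\sqrt b, & |\inner{x,\hat h}|&\le C_1\sqrt{d\log d},\label{eq:typ1}\\
\inner{\hat h_y,\Dd w(x)[\hat h]}&\ge c_1k, & \sum_j|\hat h_{y_j}|\,|\hat h_{z_j}|^2&\le C_1d.\label{eq:typ2}
\end{align}
All of these notions are invariant under $h\mapsto th$ for $t\ne0$. The next lemma is a concentration estimate, proved in \S\ref{app:typical}.

\begin{lemma}\label{lem:typical}
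For suitable universal $c_1,C_1$, independent of $C_0$, and all large $d$, the pair $(X,H)$ is typical with probability at least $1-d^{-5}$. Moreover, $\E\chi(X,H)^4+\E\psi(X,H)^4\lesssim1$.
\end{lemma}

\paragraph{Accepted steps are short.}
Suppose that $\Delta\ne0$ and that $(X,\Delta)$ and $(X',\Delta)$ are both typical. Write $\Delta=\delta\hat\Delta$ with $\delta>0$, and use primes as before. By~\eqref{eq:typ1},
\[
\delta d=\inner{X'-X,\hat\Delta}\le2C_1\sqrt{d\log d}.
\]
For $C_0$ large enough, this gives $C_1\delta d\le c_1k$. Also $\omega=w$ at both endpoints. Taylor's formula and~\eqref{eq:typ2} yield
\[
\chi+\chi'\ge\inner{w(X')-w(X),\hat\Delta_y}\ge c_1k\delta-\tfrac12C_1d\,\delta^2\ge\tfrac12c_1k\delta .
\]
Hence $|\Delta_0|=\delta\psi/\sqrt\beta\lesssim\psi(\chi+\chi')/(k\sqrt\beta)$. By Lemmas~\ref{lem:ends} and~\ref{lem:typical}, the remaining moves have probability at most $2d^{-5}$, and $\chi,\chi',\psi$ have bounded fourth moments. Since $\tau d\bar\nu\le d^4$,
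\[
\E\Delta_0^2\lesssim\frac1{k^2\beta}+d^{-5}\lesssim\frac1{\tau d\bar\nu}.
\]
Lemma~\ref{lem:slow} completes the proof.\qed

\section{Proof of Theorem~\ref{thm:upper} via a divergence inequality}

In this section $g$ is SSC and $\bar\nu$-symmetric. Define a vector $T_x$ and a positive semidefinite matrix $\cG_x$ by
\[
T_x=\Tr_{23}\cJ_x+g(x)^{-1/2}\theta,\qquad u\tp\cG_xu=\norm{\cJ_x[u,\cdot,\cdot]}_\F^2 .
\]
SSC gives $\Tr\cG_x=\norm{\cJ_x}_\F^2\le4d$. We have $-g^{-1/2}T_x=\dv(g^{-1})-g^{-1}\theta$, which is the drift of the reversible diffusion associated with $g$ and $\pi_\theta$~\cite{XSL14}. This divergence structure is what we use.

The proof has three steps. We first reduce mixing to a tail bound on $|T_x|$. We then bound the component of $T_x$ along each fixed covector, with an error probability small enough for a union bound. Finally, we combine these components separately at each point $x$. For this reason the weights need no regularity.

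\subsection{Two ingredients}

The first is a variant of \cite[Theorem~1]{CK26} in which a tail bound replaces the pointwise hypothesis. Its proof follows theirs and is given in \S\ref{app:mixing}.

\begin{proposition}[Mixing from a tail bound]\label{prop:mixing}
Suppose that $\Gamma\ge\sqrt d$ and $\pi_\theta(|T_x|>\Gamma t)\le e^{-t}$ for all $t\ge1$. Let $\nu_0$ be $M$-warm, $\varepsilon\in(0,1/2)$, and $L=\log(2\Gamma\bar\nu M/\varepsilon)$. For a suitable $\eta\asymp\Gamma^{-1}L^{-3/2}$, the lazy Dikin walk has $\tmix(\varepsilon;\nu_0,\widetilde\cT)\lesssim\Gamma^2\bar\nu L^4$.
\end{proposition}

The second is the main estimate, proved in \S\ref{sec:div}. For $\ell\ge1$, write $N_x=\ell\,\cG_x+\ell^2I$.

\begin{lemma}[The drift along fixed covectors]\label{lem:test}
Let $A\in\R^{d\times k}$ have rank $k\ge1$. There are linear isometries $U_x$ from $\R^k$ onto the column space of $g(x)^{-1/2}A$ with the following property. For every unit vector $\zeta\in\R^k$ and every $\ell\ge k$,
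\[
\pi_\theta\bigl(|\inner{T_x,U_x\zeta}|>30\,\norm{U_x\zeta}_{N_x}\bigr)\le2d\,e^{-\ell}.
\]
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}[Proof of (a)]
Let $t\ge1$ and $\ell=4t\log(2m)$, and let $u_i$ be the unit vector along $g(x)^{-1/2}a_i$. Apply Lemma~\ref{lem:test} with $k=1$ to each $a_i$. Outside a set of measure $2md\,e^{-\ell}\le e^{-t}$, we have $\inner{T_x,u_i}^2\le900\,u_i\tp N_xu_i$ for all $i$.

Fix such a point $x$. The distortion bound provides $\sigma_i\ge0$ such that $\Lambda=\sum_i\sigma_iu_iu_i\tp$ satisfies $I\preceq\Lambda\preceq\tau I$. Hence
\[
|T_x|^2\le\sum_i\sigma_i\inner{T_x,u_i}^2\le900\Tr(\Lambda N_x)\le900\,\tau\,(4\ell+\ell^2)\,d .
\]
Proposition~\ref{prop:mixing} applies with $\Gamma=C\sqrt{\tau d}\,\log(2m)$.
\end{proof}

For (b), we test $T_x$ against all combinations of about $\sqrt d$ facet normals. The next lemma shows that these suffice. It follows from volume sampling~\cite{DRVW06,DKM20}, and we prove it in \S\ref{app:sparse}.

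\begin{lemma}[Sparse approximation]\label{lem:sparse}
Let $\omega=\sum_ic_iu_i$, where $|u_i|\le1$ and $\sum_i|c_i|\le\sqrt{\bar\nu}$. Let $k\ge1$ and $\lambda>0$, and let $N\succ0$ have at most $k$ eigenvalues above $\lambda$. Then some vector $u$ in the span of at most $4k$ of the $u_i$ satisfies $\norm{\omega-u}_N^2\le2\lambda\bar\nu/k$.
\end{lemma}

\begin{proof}[Proof of (b)]
Write $\K=\{x:\inner{a_i,x}\ge b_i,\ i\in[m]\}$ with all $a_i\neq0$, and put $u_i=g(x)^{-1/2}a_i/(\inner{a_i,x}-b_i)$. Symmetry says that $\{z:\max_i|\inner{u_i,z}|\le1\}$ lies between the balls of radii $1$ and $\sqrt{\bar\nu}$. By polarity, $|u_i|\le1$, and every unit vector equals $\sum_ic_iu_i$ for some coefficients with $\sum_i|c_i|\le\sqrt{\bar\nu}$.

Let $k=\lceil\sqrt d\rceil$, $t\ge1$, and $\ell=Ctk\log(2m)$. For each linearly independent family of $j\le4k$ normals, apply Lemma~\ref{lem:test} to every point of a $\frac1{5\sqrt d}$-net of the unit sphere of $\R^j$. There are at most $(15m\sqrt d)^{4k}$ applications, and $m>d$. For large $C$, all the resulting bounds hold outside a set of measure $e^{-t}$. Fix $x$ outside this set and drop the subscript. We claim that
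\begin{equation}\label{eq:sparse}
|\inner{T,u}|\le90\,\norm u_N\qquad\text{for every $u$ in the span of at most $4k$ of the $u_i$.}
\end{equation}
Let $\mu$ be the maximum of $|\inner{T,u}|/\norm u_N$ on one such span, attained at a unit vector $u$. Let $u'$ be the nearest image of a net point. The condition number of $N$ is at most $5d$, so $\norm{u-u'}_N\le\norm u_N/2$. Thus
\[
\mu\norm u_N\le30\norm{u'}_N+\mu\norm{u-u'}_N\le(45+\mu/2)\norm u_N,
\]
which proves~\eqref{eq:sparse}.

Assume $T\ne0$, and let $\omega=T/|T|$. The matrix $\cG$ has fewer than $k$ eigenvalues above $4d/k$, and $4d/k\le4\ell$. Hence $N+TT\tp$ has at most $k$ eigenvalues above $5\ell^2$. Lemma~\ref{lem:sparse}, applied to this matrix, gives a vector $u$ as in~\eqref{eq:sparse} with
\[
\norm{\omega-u}_N^2+\inner{T,\omega-u}^2\le10\,\ell^2\bar\nu/k .
\]
Now $|T|=\inner{T,\omega-u}+\inner{T,u}$ and $|\inner{T,u}|\le90(\norm\omega_N+\norm{\omega-u}_N)$. Therefore
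\[
|T|^2\lesssim\frac{\ell^2\bar\nu}k+\ell d+\ell^2\lesssim t^2\sqrt d\,(d+\bar\nu)\log^2(2m).
\]
Proposition~\ref{prop:mixing} applies with $\Gamma=Cd^{1/4}(d+\bar\nu)^{1/2}\log(2m)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:test}}\label{sec:div}

An injective map of $\K$ into itself cannot expand volume at most points. This bounds the divergence of any vector field that is Lipschitz in the local norm. The argument is the Carleman--Fredholm change of variables familiar from Wiener space~\cite{Ram74,UZ00}. In our setting, self-concordance supplies the injectivity.

\begin{lemma}[Divergence inequality]\label{lem:div}
Let $v:\intk\to\R^d$ be $C^1$, and set $B_x=g(x)^{1/2}\,\Dd v(x)\,g(x)^{-1/2}$. Suppose that $\norm{v(x)}_{g(x)}\le1$ and $\norm{B_x}_\op\le4$ everywhere. Then, for every $\ell\ge1$,
\[
\pi_\theta\Bigl(|\dv v-\inner{\theta,v}|>5\sqrt\ell\,\norm{B_x}_\F+16\ell\Bigr)\le2d\,e^{-\ell}.
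\]
\end{lemma}

\begin{proof}
For $|t|\le1/16$, the map $\Phi(x)=x+tv(x)$ sends $\intk$ into itself, by the inner inclusion in symmetry. We show that it is injective. Suppose $\Phi(x)=\Phi(y)=z$. By Fact~\ref{fact:compare}, $x$ and $y$ lie in $\mathsf D_g(z,1/15)$, and hence so does the segment between them. On that segment, all local norms are within a factor $15/14$ of the norm at $z$. Integrating $\Dd v$ along it gives
\[
\norm{x-y}_{g(z)}=|t|\,\norm{v(x)-v(y)}_{g(z)}\le\tfrac14\bigl(\tfrac{15}{14}\bigr)^2\norm{x-y}_{g(z)},
\]
so $x=y$.

The complex eigenvalues $\lambda_i$ of $tB_x$ have modulus at most $1/4$. Thus $\det(I+tB_x)>0$ and $\log|1+\lambda_i|\ge\operatorname{Re}\lambda_i-|\lambda_i|^2$. By Schur's inequality, $\sum_i|\lambda_i|^2\le t^2\norm{B_x}_\F^2$. Consequently,
\[
\det\Dd\Phi(x)=\det(I+tB_x)\ge\exp\bigl(t\dv v-t^2\norm{B_x}_\F^2\bigr).
\]
Injectivity gives $\int_\K e^{-\inner{\theta,\Phi(x)}}\det\Dd\Phi(x)\dd x\le\int_\K e^{-\inner{\theta,x}}\dd x$. With $Z=\dv v-\inner{\theta,v}$, we conclude that
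\[
\E_{\pi_\theta}\exp\bigl(tZ-t^2\norm{B_x}_\F^2\bigr)\le1 .
\]
Apply Markov's inequality for $t=\pm1/(16j)$ and $j\in[d]$. Outside a set of measure $2de^{-\ell}$,
\[
|Z|\le\frac{\norm{B_x}_\F^2}{16j}+16j\ell\qquad\text{for all }j\in[d].
\]
Take $j=\max\{1,\lceil\norm{B_x}_\F/(4\sqrt\ell)\rceil\}$, which is at most $d$ because $\norm{B_x}_\F\le4\sqrt d$.
\end{proof}

The bound involves $\norm{B_x}_\F$ at the point $x$ itself, rather than its supremum. This is what allowed us to sum over $i$ in the proof of Theorem~\ref{thm:upper}(a).

\begin{proof}[Proof of Lemma~\ref{lem:test}]
Let $A\tp g^{-1}A=R\tp R$ be the Cholesky factorization, with $R=R(x)$ upper triangular. It is $C^1$ in $x$. Define
\[
U=g^{-1/2}AR^{-1},\qquad u=U\zeta,\qquad v=g^{-1}AR^{-1}\zeta=g^{-1/2}u .
\]
Then $U\tp U=I$ and $\norm v_g=1$. For $w\in\R^d$, let $Y(w)=\Dd R[g^{-1/2}w]\,R^{-1}$. Differentiating $v$ and the factorization gives
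\[
B_xw=-\cJ_x[\cdot,u,w]-U\,Y(w)\,\zeta,\qquad Y(w)+Y(w)\tp=-U\tp\cJ_x[\cdot,\cdot,w]\,U .
\]
Since $Y(w)$ is triangular, $\norm{Y(w)}_\F\le\norm{Y(w)+Y(w)\tp}_\F\le2|w|$. So the linear map $w\mapsto UY(w)\zeta$ has rank at most $k$ and operator norm at most $2$. The map $w\mapsto\cJ_x[\cdot,u,w]$ has operator norm at most $2$, trace $\inner{\Tr_{23}\cJ_x,u}$, and Frobenius norm $\norm u_{\cG_x}$. Also $\inner{\theta,v}=\inner{g^{-1/2}\theta,u}$. Therefore
\[
\norm{B_x}_\op\le4,\qquad\norm{B_x}_\F\le\norm u_{\cG_x}+2\sqrt k,\qquad\bigl|\dv v-\inner{\theta,v}+\inner{T_x,u}\bigr|\le2k .
\]
As $k\le\ell$, Lemma~\ref{lem:div} gives $|\inner{T_x,u}|\le5\sqrt\ell\,\norm u_{\cG_x}+28\ell\le30\norm u_{N_x}$ outside a set of measure $2de^{-\ell}$.
\end{proof}

\begin{thebibliography}{CDWY18}
\small
\bibitem[CDWY18]{CDWY18} Y.~Chen, R.~Dwivedi, M.~J. Wainwright, and B.~Yu. Fast MCMC sampling algorithms on polytopes. \emph{Journal of Machine Learning Research}, 19(55):1--86, 2018.
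\bibitem[CK26]{CK26} Y.~Chen and Y.~Kook. On two proofs of $d^2$ mixing of weighted Dikin walks. arXiv:2608.28566, 2026.
\bibitem[CLA+21]{CLA21} S.~Chewi, C.~Lu, K.~Ahn, X.~Cheng, T.~Le~Gouic, and P.~Rigollet. Optimal dimension dependence of the Metropolis-adjusted Langevin algorithm. In \emph{COLT}, 2021.
\bibitem[DFK91]{DFK91} M.~Dyer, A.~Frieze, and R.~Kannan. A random polynomial-time algorithm for approximating the volume of convex bodies. \emph{Journal of the ACM}, 38(1):1--17, 1991.
\bibitem[DKM20]{DKM20} M.~Derezi\'nski, R.~Khanna, and M.~W. Mahoney. Improved guarantees and a multiple-descent curve for column subset selection and the Nystr\"om method. In \emph{NeurIPS}, 2020.
\bibitem[DRVW06]{DRVW06} A.~Deshpande, L.~Rademacher, S.~Vempala, and G.~Wang. Matrix approximation and projective clustering via volume sampling. \emph{Theory of Computing}, 2:225--247, 2006.
\bibitem[GSTY26]{GSTY26} A.~Gu, B.~Shi, K.~Tian, and H.~Yang. Polytope sampling at the speed of isoperimetry. arXiv:2610.23775, 2026.
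\bibitem[JC25]{JC25} M.~Jiang and Y.~Chen. Regularized Dikin walks for sampling truncated logconcave measures, mixed isoperimetry and beyond worst-case analysis. In \emph{COLT}, 2025.
\bibitem[KN12]{KN12} R.~Kannan and H.~Narayanan. Random walks on polytopes and an affine interior point method for linear programming. \emph{Mathematics of Operations Research}, 37(1):1--20, 2012.
\bibitem[Koo26]{Kook26} Y.~Kook. Beyond the $d^{2.5}$-mixing bound for Dikin walks on polytopes. arXiv:2607.13943, 2026.
\bibitem[KV24]{KV24} Y.~Kook and S.~S. Vempala. Gaussian cooling and Dikin walks: the interior-point method for logconcave sampling. In \emph{COLT}, 2024.
\bibitem[LLV20]{LLV20} A.~Laddha, Y.~T. Lee, and S.~S. Vempala. Strong self-concordance and sampling. In \emph{STOC}, 2020. Numbering follows arXiv:1911.05656.
\bibitem[LS93]{LS93} L.~Lov\'asz and M.~Simonovits. Random walks in a convex body and an improved volume algorithm. \emph{Random Structures \& Algorithms}, 4(4):359--412, 1993.
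\bibitem[LS19]{LS19} Y.~T. Lee and A.~Sidford. Solving linear programs with $\sqrt{\text{rank}}$ linear system solves. arXiv:1910.08033, 2019.
\bibitem[LST21]{LST21} Y.~T. Lee, R.~Shen, and K.~Tian. Lower bounds on Metropolized sampling methods for well-conditioned distributions. In \emph{NeurIPS}, 2021.
\bibitem[Lu26]{Lu26} Y.~Lu. Quadratic mixing for the Lee--Sidford Dikin walk. arXiv:2610.22374, 2026.
\bibitem[Ram74]{Ram74} R.~Ramer. On nonlinear transformations of Gaussian measures. \emph{Journal of Functional Analysis}, 15:166--187, 1974.
\bibitem[UZ00]{UZ00} A.~S. \"Ust\"unel and M.~Zakai. \emph{Transformation of Measure on Wiener Space}. Springer, 2000.
\bibitem[XSL+14]{XSL14} T.~Xifara, C.~Sherlock, S.~Livingstone, S.~Byrne, and M.~Girolami. Langevin diffusions and the Metropolis-adjusted Langevin algorithm. \emph{Statistics \& Probability Letters}, 91:14--19, 2014.
\end{thebibliography}

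\appendix
\section{Deferred proofs}

\subsection{Proof of Lemma~\ref{lem:typical}}\label{app:typical}

Rescaling $H$ does not change $\hat H$, so we take $H\sim\Normal(0,\bar g(X)^{-1})$. Its conditional covariance is at most $I$. Each estimate below fails with probability $O(d^{-6})$; recall that $k\ge\sqrt d$.

\paragraph{Norms.}
The idle coordinates of $H$ are independent copies of $(1-X_l^2)\xi_l$ with $\xi_l$ standard Gaussian. Hence $c\sqrt d\le|H|\le2\sqrt d$, except with probability $Ce^{-cd}$. It therefore suffices to prove~\eqref{eq:typ1}--\eqref{eq:typ2} with $H$ in place of $\hat H$.

By~\eqref{eq:cube}, $\inner{\omega,H_y}$ and $\sqrt\beta H_0$ are conditionally Gaussian with variance at most one. Also $\chi$ and $\psi$ are always bounded by a polynomial in $d$. Together with the bound on $|H|$, this proves the moment claim.

\paragraph{The upper bounds.}
The $w_j(X)$ are independent and centered. By Hoeffding's lemma they are subgaussian with variance proxy $n\sigma^4=\sigma^2$, so $\E\exp(w_j^2/4\sigma^2)\le\sqrt2$. Thus $\Prob(|w|^2>4b)\le(\sqrt2/e)^k$. The variable $\inner{X,H}$ is conditionally Gaussian with variance at most $d$. This proves~\eqref{eq:typ1}.

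The vectors $H_y$ and $\Dd w[H]$ are conditionally Gaussian in $\R^k$ with covariance at most $I$, so both have norm at most $2\sqrt k$. The function $h\mapsto(\sum_j|h_{z_j}|^4)^{1/4}$ is $1$-Lipschitz, and its conditional mean at $H$ is at most $(3kn^2)^{1/4}$. By Gaussian concentration it is at most twice this value. Cauchy--Schwarz then gives $\sum_j|H_{y_j}||H_{z_j}|^2\lesssim kn\le d$.

\paragraph{The lower bound.}
Let $\mathcal Q(h)=\inner{h_y,\Dd w[h]}$, and let $g_1$ be $\bar g$ without the term $\inner{\omega,h_y}^2$. By the Sherman--Morrison formula, $g_1^{-1}=\bar g^{-1}+qq\tp$ for a vector $q$. We have $|q|\le1$ because $g_1\succeq I$. For an independent standard Gaussian $\zeta$, the vector $H^1=H+\zeta q$ has conditional law $\Normal(0,g_1^{-1})$, and
\[
|\mathcal Q(H^1)-\mathcal Q(H)|\le|\zeta|\,(|H_y|+|\Dd w[H]|)+\zeta^2\lesssim\sqrt{k\log d}.
\]

The matrix $g_1$ is block diagonal, and its $(y_j,z_j)$ block depends only on those coordinates. So $\mathcal Q(H^1)=\sum_jH^1_{y_j}\inner{\nabla w_j,H^1}$ is a sum of $k$ i.i.d.\ variables with bounded subexponential norm. By Sherman--Morrison again, the $j$-th term has conditional mean $aa'/(1+a+a')\ge aa'/3$, where
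\[
a=(1-y_j^2)^2,\qquad a'=\frac1n\sum_{i=1}^n(1-z_{ji}^2)^2\cos^2(z_{ji}/\sigma).
\]
These two variables are independent, $\E a=8/15$, and
\[
\E a'\ge\frac9{32}\int_{-1/2}^{1/2}\cos^2(z/\sigma)\dd z\ge\frac9{64}(1-\sigma)\ge\frac9{128}.
\]
Bernstein's inequality gives $\mathcal Q(H^1)\ge ck$ except with probability $e^{-ck}$. Since $\sqrt{k\log d}=o(k)$, we obtain $\mathcal Q(H)\gtrsim k$.\qed

\subsection{Proof of Proposition~\ref{prop:mixing}}\label{app:mixing}

We use three results from~\cite{CK26}. The third rests on the $s$-conductance bound of~\cite{LS93}.

\begin{fact}[{\cite[Lemmas~1 and~3, Proposition~1, and the proof of Lemma~5]{CK26}}]\label{fact:CK}
Let $g$ be SSC and $\bar\nu$-symmetric, let $r\le1/2$, and set $\vartheta=\eta/(20\sqrt{\bar\nu})$.
\begin{enumerate}[label=(\roman*)]
\item For $\xi\sim\Normal(0,I)$,
\[
\cJ_x[\xi,\xi,\xi]-\Tr\cJ_x[\cdot,\cdot,\xi]=\mathsf H_x(\xi)+2\inner{\Tr_{23}\cJ_x,\xi},
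\]
where $\norm{\mathsf H_x(\xi)}_{L^q}\le2\sqrt6\,q^{3/2}\sqrt d$ for every $q\ge2$.
\item If $\norm{x-y}_{g(x)}\le\eta/10$, then $\dtv(\mathcal P_x,\mathcal P_y)\le1/4$.
\item Suppose that $\dtv(\cT_x,\cT_y)\le\delta<1$ for all $x,y\in\Xi$ with $\norm{x-y}_{g(x)}\le\eta/10$. If $0<s<1/2$, $\pi_\theta(\Xi^c)\le\vartheta s/8$, and $\nu_0$ is $M$-warm, then
\[
\dtv(\nu_0\widetilde\cT^N,\pi_\theta)\le\sqrt{sM}+\sqrt{M/s}\,\exp\bigl(-2^{-13}(1-\delta)^2\vartheta^2N\bigr).
\]
\end{enumerate}
\end{fact}

We repeat the stopping argument of \cite[Lemma~4]{CK26}, with the linear potential included in the energy. Let
\[
\Theta(x,h)=\inner{\theta,x}-\tfrac12\log\det g(x)+\tfrac12\norm h_{g(x)}^2,\qquad\Theta_t(x,h)=\Theta(x+th,h).
\]
The joint law $\mu$ of $X\sim\pi_\theta$ and $H\sim\Normal(0,g(X)^{-1})$ has density proportional to $e^{-\Theta}$. A feasible proposal $x+\eta h$ has Metropolis--Hastings ratio $e^{\Theta_0-\Theta_\eta}$.

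With $\xi=g^{1/2}H$, Fact~\ref{fact:CK}(i) gives $\dot\Theta_0=\frac12\mathsf H_X(\xi)+\inner{T_X,\xi}$. The tail hypothesis gives $\norm{\,|T_X|\,}_{L^q}\le(1+q)\Gamma$. Hence, for $q\ge2$,
\[
\norm{\dot\Theta_0}_{L^q(\mu)}\le\sqrt6\,q^{3/2}\sqrt d+\sqrt q\,(1+q)\,\Gamma\le4\Gamma q^{3/2}.
\]
Set $\eta=1/(8\Gamma q^{3/2})$, so that $r\le1/2$, and define
\[
\mathcal I=\int_0^\eta|\dot\Theta_t|\;\mathbb I\{x+th\in\intk,\ \Theta_t\le\Theta_0+1\}\dd t .
\]
If the proposal is feasible and $\Theta_\eta>\Theta_0+1$, then integrating up to the first time that $\Theta_t=\Theta_0+1$ shows $\mathcal I\ge1$. Where the indicator is one, $e^{-\Theta_0}\le e\cdot e^{-\Theta_t}$. Jensen's inequality and the substitution $x\mapsto x+th$ therefore give
\[
\E_\mu\mathcal I^q\le e\,\eta^q\,\norm{\dot\Theta_0}_{L^q(\mu)}^q\le e\,2^{-q}.
\]
An infeasible proposal requires $\eta|\xi|\ge1$, which has probability at most $(\eta\sqrt{qd})^q\le2^{-q}$.

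Call a proposal bad if it is infeasible or has acceptance probability below $1/e$. We have shown that this has $\mu$-probability at most $4\cdot2^{-q}$. Let $\Xi$ be the set of points from which it has probability at most $1/8$. By Markov's inequality, $\pi_\theta(\Xi^c)\le32\cdot2^{-q}$. For $x,y\in\Xi$ with $\norm{x-y}_{g(x)}\le\eta/10$, Fact~\ref{fact:CK}(ii) gives
\[
1-\dtv(\cT_x,\cT_y)\ge\frac1e\Bigl(\frac34-\frac18-\frac18\Bigr)=\frac1{2e}.
\]
Take $s=\varepsilon^2/(4M)$ and $q=CL$. For large $C$ we have $32\cdot2^{-q}\le\vartheta s/8$. Fact~\ref{fact:CK}(iii) then bounds the mixing time by $O(\vartheta^{-2}L)=O(\Gamma^2\bar\nu L^4)$.\qed

\subsection{Proof of Lemma~\ref{lem:sparse}}\label{app:sparse}

Put $\rho=\lambda\bar\nu/k$, $z_i=(\sqrt{\bar\nu}\,|c_i|/\rho)^{1/2}N^{1/2}u_i$, and $\Lambda=\sum_iz_iz_i\tp$. For a set $S$ of indices, let $E_S$ be the span of $\{z_i\}_{i\in S}$ and let $G_S$ be their Gram determinant, with $G_\varnothing=1$. By Cauchy--Binet, $\det(I+\Lambda)=\sum_SG_S$. Draw $S$ with probability proportional to $G_S$. Appending a vector $y$ to the family gives
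\[
\det(I+\Lambda)\bigl(1+y\tp(I+\Lambda)^{-1}y\bigr)=\det(I+\Lambda+yy\tp)=\sum_SG_S\bigl(1+\operatorname{dist}(y,E_S)^2\bigr).
\]
Thus $\E\operatorname{dist}(y,E_S)^2=y\tp(I+\Lambda)^{-1}y$ for every $y$. Summing over an orthonormal basis gives $\E|S|=\Tr(\Lambda(I+\Lambda)^{-1})$.

Let $\Pi$ be the projection onto the eigenspaces of $N$ with eigenvalue at most $\lambda$. Since $\Lambda(I+\Lambda)^{-1}$ is dominated by both $I$ and $\Lambda$,
\[
\E|S|\le k+\Tr(\Pi\Lambda)\le k+\lambda\bar\nu/\rho=2k .
\]
For $y=N^{1/2}\omega$, Cauchy--Schwarz gives $yy\tp\preceq\rho\Lambda$, so $\E\operatorname{dist}(y,E_S)^2\le\rho$. Some $S$ therefore satisfies $|S|/(2k)+\operatorname{dist}(y,E_S)^2/\rho\le2$. Take $u$ such that $N^{1/2}u$ is the projection of $y$ onto $E_S$.\qed

\end{document}
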